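# The Exact Cost of Estimate-then-Optimize under Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimate-then-optimize fits a model and then acts as if the fit were exact. Tan and Frazier proposed that an organization committed to this practice should reduce its regret by choosing its experiment. We ask how much the commitment still costs once the experiment is chosen as well as possible. For normal and logistic regression on an arbitrary compact design region, we prove that the least Bayes regret over all sequential experiments and all decision rules is $\bar A/n+\bar B_0n^{-4/3}+o(n^{-4/3})$, and we identify both constants. Under a curvature condition we prove the corresponding expansion for estimate-then-optimize. In every two-parameter problem its second coefficient is exactly $(3/2)^{1/3}\bar B_0$. When $\bar B_0>0$, it therefore wastes order $n^{2/3}$ observations, and no redesign of the experiment recovers them. Three stages suffice to approach both optima. We compute the constants in closed form for logistic pricing.

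## 1 Introduction

Suppose an experiment of size $n$ is run to learn a parameter $\theta$, and a decision $x$ is then taken at cost $f(x,\theta)$. For instance:

- a seller shows trial prices to customers before fixing a price;
- an engineer measures a system along chosen directions before fixing an operating point.

Estimate-then-optimize (ETO) computes the maximum likelihood estimate $\hat\theta$ and minimizes $f(\cdot,\hat\theta)$. Tan and Frazier (2022) argue that many organizations cannot replace this rule but can choose their experiments. They bound its regret by a constant times
$$|D(\hat\theta-\theta)|^2+|\hat\theta-\theta|^4,$$
where $D$ is the cross-derivative of $f$ at the optimum. They design for the first term and treat the second as a remainder.

Their premise raises a question. *Can the choice of experiment make up for being tied to ETO, and if not, how many observations are lost?* The usual leading term of the regret cannot answer this, because ETO attains it. For a fixed nonsingular design, familiar efficient rules differ at order $n^{-2}$, which is worth a bounded number of observations.

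Optimizing the design changes the answer. A design aimed at the first term has no reason to measure directions in $\ker D$, and it can be singular. The quartic term then decides how much of the budget these directions receive.

We solve this trade-off exactly. Theorem 3.4 gives the second-order term of the optimal Bayes regret over all sequential experiments and decisions. It needs no uniqueness, continuity or nonsingularity of optimal designs. Theorem 4.2 gives the term for ETO under a curvature condition, and two-sided bounds without it. With two parameters the condition is automatic, and the coefficients differ by the factor $(3/2)^{1/3}$ for every objective, prior and design region. In Tan and Frazier's main pricing instance, with prices chosen from an interval, ETO needs about $0.21\,n^{2/3}$ additional customers.

Section 2 discusses earlier work. Sections 3 and 4 state the expansions for unrestricted decisions and for ETO. Section 5 constructs the experiment, Section 6 treats three examples, and Section 7 concludes. Proofs are in the appendix.

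## 2 Related Work

The leading term is well understood. Wagenmaker et al. (2021) identify the Hessian-weighted design criterion used below. They show that adaptive design followed by ETO is instance-optimal up to constant factors. Higbee (2026) proves first-order optimality of a two-wave design for constrained policy choice, and notes that the second wave may be singular. Results at this order do not separate ETO from the Bayes decision in our setting.

Second-order results exist for finitely many experiments. Woodroofe and Hardwick (1990) analyze three-stage Bayesian allocation between two populations. Fontaine et al. (2021) obtain an excess loss of order $n^{-2}$, up to logarithms, for online $A$-optimal design on a basis. Li and Simchi-Levi (2026) find the rate of approach to the efficiency bound, up to logarithms, with finitely many treatments. The term we study vanishes for finite design regions (Proposition 6.3).

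Singular optimal designs already appear in the geometry of Elfving (1952). Ford et al. (1992) describe them for logistic regression. Pázman and Pronzato (2006) and Pronzato (2009) show that they cause irregular behavior for nonlinear targets, and study their regularization. Our theorems determine the least possible cost of regularizing them sequentially.

The closest calculation we know comes from quantum metrology. Qian et al. (2019) estimate a nonlinear function by running a pilot and then measuring along the estimated gradient. They balance the pilot's length against a quartic error of the form $\Psi_1$ below. With ordinary sampling noise, that balance suggests the exponent $4/3$, and we credit the idea to them. Their remainder is that of one protocol, and their lower bound concerns only the leading term. We prove second-order lower bounds for every sequential experiment, with matching constants.

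Finally, Albert et al. (2025) and He et al. (2026) improve plug-in decisions by adjustments made after estimation. The adjustment we use is the classical one given by a Laplace expansion (see Tierney and Kadane, 1986). What is new here is its value when the experiment is optimized separately for each rule. We measure that value in observations, following Hodges and Lehmann (1970).

## 3 General Expansion of the Optimal Regret

We write $|\cdot|$ for the Euclidean norm, $\|u\|_J^2=u^\top Ju$, and $M^+$ for the pseudoinverse. A bar denotes a prior mean.

**Assumption 3.1 (Prior).** The parameter $\theta$ has a $C^2$ density $\pi$ on $\mathbb R^p$. Its support lies in the interior of a compact convex set $\Theta$.

**Assumption 3.2 (Smooth Optimization).** The set $\mathbb X\subset\mathbb R^d$ is compact, and $f$ is $C^4$ near $\mathbb X\times\Theta$. For each $\theta\in\Theta$, the minimizer $x^*(\theta)$ of $f(\cdot,\theta)$ on $\mathbb X$ is unique and interior, and $H(\theta)=f_{xx}(x^*(\theta),\theta)$ is positive definite.

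**Assumption 3.3 (Observations).** The design region $\mathcal Z\subset\mathbb R^p$ is compact and spans $\mathbb R^p$. An observation at $z\in\mathcal Z$ has density $\exp(yz^\top\theta-b(z^\top\theta))$ with respect to a fixed measure. Either $b(t)=t^2/2$ (normal regression) or $b(t)=\log(1+e^t)$ (logistic regression).

These assumptions hold throughout. A *sequential experiment* chooses each $z_t$ using the past and independent randomization. The regret of a decision is
$$r(x,\theta)=f(x,\theta)-f(x^*(\theta),\theta).$$
Let $R_n$ be the infimum of $\mathbb E\,r(\hat x,\theta)$ over sequential experiments of size $n$ and all decision rules. Let $R_n^{\rm ETO}$ be the infimum with $\hat x=x^*(\hat\theta)$, where $\hat\theta$ maximizes the likelihood over $\Theta$. Ties may be broken by any measurable rule.

Put $D=f_{x\theta}(x^*(\theta),\theta)$ and $\Lambda=(H/2)^{1/2}$. Define $K$ and symmetric matrices $Q_1,\dots,Q_d$ by
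$$K=\Lambda\nabla x^*=-\Lambda H^{-1}D,\qquad Q[u]=\tfrac12\Lambda\nabla^2x^*[u,u]=(u^\top Q_iu)_{i\le d}.$$

A *design* $\xi$ is a finitely supported probability measure on $\mathcal Z$. Its information matrix is $M_\theta(\xi)=\int b''(z^\top\theta)zz^\top d\xi$. Set
$$\Phi_\theta(M)=\operatorname{Tr}(KM^+K^\top)\ \text{ if }\ker M\subset\ker D,\qquad A(\theta)=\min_\xi\Phi_\theta(M_\theta(\xi)),$$
with $\Phi_\theta(M)=\infty$ otherwise. This is Tan and Frazier's trace criterion with the weight $H^{-1}/2$.

For $S\succeq0$, define
$$\Psi_{0,\theta}(S)=2\sum_i\operatorname{Tr}(Q_iSQ_iS),\qquad \Psi_{1,\theta}(S)=\Psi_{0,\theta}(S)+\sum_i(\operatorname{Tr}Q_iS)^2 .$$
These are the total variance and the second moment of $Q[\delta]$ for $\delta\sim N(0,S)$. For $M\succ0$ and a subspace $V$ with orthogonal projector $P_V$, write $M^{[V]}=(P_VMP_V)^+$. The second-order coefficients are, for $j=0,1$,
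$$
\begin{aligned}
B_j(\theta)&=\inf_{M,\;s>0}\Big\{s\big(\Phi_\theta(M)-A(\theta)\big)+s^{-2}\,\Psi_{j,\theta}\big(M^{[\ker D]}\big)\Big\}\\
&=\inf_M\Big\{\tfrac{27}{4}\big(\Phi_\theta(M)-A(\theta)\big)^2\,\Psi_{j,\theta}\big(M^{[\ker D]}\big)\Big\}^{1/3}.
\end{aligned}\tag{1}
$$
Here $M$ ranges over the nonsingular matrices $M_\theta(\xi)$. In the first line, the first term is the cost of diverting $sn^{2/3}$ observations to $\xi$. The second is the quartic error that remains.

**Theorem 3.4.** *As $n\to\infty$,*
$$R_n=\frac{\bar A}{n}+\frac{\bar B_0}{n^{4/3}}+o(n^{-4/3}).$$

## 4 Regret Expansion for Estimate-then-Optimize

Let $k(\theta)=\dim\ker D(\theta)$. The next assumption prevents the biases from different directions of $\ker D$ from cancelling.

**Assumption 4.1 (One-Sided Curvature).** For $\pi$-almost every $\theta$, either $Q[u]=0$ for all $u\in\ker D$, or $\langle Q[u],Q[v]\rangle>0$ for all nonzero $u,v\in\ker D$.

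For a scalar decision, it holds if the level sets of $x^*$ have a definite second fundamental form.

**Theorem 4.2.** *Every limit point of $n^{4/3}(R_n^{\rm ETO}-\bar A/n)$ lies between $\bar B_0$ and $\mathbb E[(1+k/2)^{1/3}B_0]$, and the sequence is bounded. Under Assumption 4.1,*
$$R_n^{\rm ETO}=\frac{\bar A}{n}+\frac{\bar B_1}{n^{4/3}}+o(n^{-4/3}).$$

**Corollary 4.3.** *If $p=2$, or if $k\le1$ almost everywhere, then Assumption 4.1 holds and*
$$\bar B_1=(3/2)^{1/3}\bar B_0 .$$
*If $d=1$ and Assumption 4.1 holds, then $\bar B_1\ge(3/2)^{1/3}\bar B_0$.*

**Corollary 4.4.** *Suppose Assumption 4.1 holds and $\bar A>0$. The least $n'$ with $R_{n'}^{\rm ETO}\le R_n$ satisfies*
$$n'-n=\frac{\bar B_1-\bar B_0}{\bar A}\,n^{2/3}+o(n^{2/3}).$$

## 5 Application to Experimental Design

Fix a Borel choice of designs $\xi^*(\theta)$ attaining $A(\theta)$, and put $M^*(\theta)=M_\theta(\xi^*(\theta))$. Let $B_j^*$ be given by (1) with $\ker M^*$ in place of $\ker D$. Let $\xi_0$ be uniform on a basis contained in $\mathcal Z$.

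The experiment has three inputs: a number $\epsilon\in(0,1)$, a finite-valued Borel map $\theta\mapsto(s(\theta),\xi(\theta))$ with $s>0$ and $\xi$ nonsingular, and a number $L>\max s$. To form a *perturbed estimate*, add to the current maximum likelihood estimate an independent vector uniform on the ball of radius $\epsilon n^{-1/3}$, and project onto $\Theta$.

1. Take $n_1=\lceil\epsilon n^{2/3}\rceil$ observations on $\xi_0$. Form a perturbed estimate $\vartheta_1$.
2. Take $n_2=\lceil Ln^{2/3}\rceil$ observations on $(s/L)\xi+(1-s/L)\xi^*$, evaluated at $\vartheta_1$. Form a perturbed estimate $\vartheta_2$ from all data so far.
3. Take the remaining $n_3$ observations on $\xi^*(\vartheta_2)$.

The second stage makes the estimate nearly stop moving, so the third-stage design remains appropriate at the end. The perturbation removes any need for $\xi^*$ to be continuous.

Let $J=\sum_tb''(z_t^\top\hat\theta)z_tz_t^\top$ be the final observed information. The two decisions are
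$$\hat x_1=x^*(\hat\theta),\qquad \hat x_0=x^*(\hat\theta)+\tfrac12\sum_{i,l}(J^{-1})_{il}\,\partial_i\partial_lx^*(\hat\theta).$$
The correction is uniformly $O(n^{-2/3})$, so $\hat x_0\in\mathbb X$ for large $n$.

**Theorem 5.1.** *For $j\in\{0,1\}$ and $\gamma>0$, the inputs can be chosen so that*
$$\limsup_n\,n^{4/3}\big(\mathbb E\,r(\hat x_j,\theta)-\bar A/n\big)\le\bar B_j^*+\gamma .$$
*Moreover, $B_0^*\le B_0$ and $B_1^*\le(1+k/2)^{1/3}B_0$. Under Assumption 4.1, $B_1^*\le B_1$ almost everywhere.*

## 6 Examples

### 6.1 Linear Measurements with Normal Noise

Take normal regression with $\mathcal Z$ the unit sphere, $p\ge2$, $d=1$ and $\nabla x^*\ne0$. Let $\kappa_1,\dots,\kappa_{p-1}$ be the principal curvatures of the level set of $x^*$ through $\theta$.

**Proposition 6.1.** *In this setting,*
$$A=|K|^2,\qquad B_0=\tfrac32A\sum_i|\kappa_i|^{2/3}.$$
*If the level sets are spheres, then Assumption 4.1 holds and $B_1=((p+1)/2)^{1/3}B_0$. If $p=3$ and they are minimal surfaces, then $R_n^{\rm ETO}-R_n=o(n^{-4/3})$.*

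Both bounds in Theorem 4.2 are therefore attained with $\bar B_0>0$. Take $f=(x-x^*(\theta))^2$ and let $\Theta$ be a ball in $\{\theta_1>0\}$. The choice $x^*=|\theta|$ attains the upper bound. The choice $x^*=\theta_3-\arctan(\theta_2/\theta_1)$, whose level sets are helicoids, attains the lower bound.

### 6.2 Logistic Pricing

As in Tan and Frazier (2022), a customer offered price $x$ buys with probability $c(x,\theta)=1/(1+e^{\theta_0+\theta_1x})$, and $f=-xc(x,\theta)$. We let trial and final prices range over a compact interval $\mathbb X\subset[0,\infty)$. We assume that $\theta_1>0$ and $x^*(\theta)\in\operatorname{int}\mathbb X$ on $\Theta$. Define
$$c=c(x^*,\theta),\qquad u=\frac{x^*}{c},\qquad \zeta=\theta_0+\theta_1u,$$
$$v=b''(\zeta),\qquad \tau=\tfrac12\tanh\tfrac\zeta2,\qquad \lambda=\frac\tau\zeta-\tau^2 .$$

**Proposition 6.2.** *Suppose $0<\zeta\tau<1$, that is, $0<|\zeta|<2.399\ldots$. Suppose also that $u$ and $u'=u-2\zeta/\theta_1$ lie in $\operatorname{int}\mathbb X$. Then testing only the price $u$ attains $A$, and*
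$$A=\frac{c^3}{2\theta_1v},\qquad B_0=\frac32A\Big(\frac{\lambda^2}{c^4v}\Big)^{1/3}>0,\qquad B_1=\Big(\frac32\Big)^{1/3}B_0 .$$

Nearly all customers should thus see approximately the optimal price divided by its conversion rate. The cheapest way to learn the slope is to show a few customers the price $u'$, at which the odds of purchase are the reciprocal of those at $u$.

The condition on $\zeta$ holds at seven of Tan and Frazier's eight prior means, namely $(-2,1),\dots,(-8,1)$. At $\theta=(-4,1)$ the formulas give:

| $x^*$ | $u$ | $u'$ | $A$ | $B_0$ | $B_1$ |
|---|---|---|---|---|---|
| 3.21 | 4.66 | 3.34 | 0.726 | 1.06 | 1.21 |

The value of $u$ is consistent with their observation that the optimized allocation favors prices to the right of the revenue peak. For a prior concentrated near this point, the constant in Corollary 4.4 is about $0.21$.

### 6.3 Finite Menus and Affine Objectives

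**Proposition 6.3.** *If $\mathcal Z$ is finite, or if $f$ is affine in $\theta$, then both $R_n$ and $R_n^{\rm ETO}$ equal $\bar A/n+o(n^{-4/3})$.*

This covers Tan and Frazier's quadratic objective and their fixed grid of ten trial prices. Restricting to a grid is no remedy, since it cannot lower either regret. If it removes a positive $n^{-4/3}$ term, it must increase $\bar A$.

## 7 Conclusion

Experimental design cannot in general make up for estimate-then-optimize. The best experiments leave some directions poorly measured, and curvature along those directions biases the plug-in decision. In two-parameter problems this multiplies the second-order regret by exactly $(3/2)^{1/3}$. A single correction to the decision removes the loss.

Without Assumption 4.1 we have sharp bounds for ETO but no general formula. Our results also average over a smooth prior, and the minimax version remains open.

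## Appendix A: Proofs

Write $h=n^{-1/3}$ and $\ell=\log n$, and take $n$ large. The symbol $\tilde O$ hides deterministic constants and powers of $\ell$. We place the experiments for all $n$ on one probability space with the same $\theta$.

### A.1 Preliminary Facts

**(F1) Regret.** By the implicit function theorem, $x^*$ is $C^3$ and $\Lambda$ is $C^2$ on $\Theta$. Taylor's theorem, uniqueness and compactness give, uniformly on $\mathbb X\times\Theta$,
$$r(x,\theta)=|\Lambda(\theta)(x-x^*(\theta))|^2+O(|x-x^*(\theta)|^3),\qquad r(x,\theta)\asymp|x-x^*(\theta)|^2 .$$

**(F2) Information.** In both models $|b'''|,|b''''|\le b''\le1$, and $b''(z^\top\theta)$ is bounded away from zero on $\mathcal Z\times\Theta$. As in Bach (2010), it follows that $M_{\vartheta'}(\xi)\preceq e^{C|\vartheta-\vartheta'|}M_\vartheta(\xi)$.

**(F3) Subadditivity.** Put $\phi(K,J)=\sup_U\{2\operatorname{Tr}KU-\operatorname{Tr}U^\top JU\}$, so that $\Phi_\theta(J)=\phi(K(\theta),J)$. This function is lower semicontinuous, convex, and decreasing in $J$. For $t,t'>0$ it satisfies
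$$\phi(tK,t'J)=\frac{t^2}{t'}\phi(K,J),\qquad \phi\Big(\sum_iK_i,\sum_iJ_i\Big)\le\sum_i\phi(K_i,J_i).$$

**(F4) Designs.** By Carathéodory's theorem, designs with $q=p(p+1)/2+1$ points produce every information matrix. Their points and weights range over a compact set. A jointly lower semicontinuous function minimized over a compact metric space has a Borel minimizer (Bertsekas and Shreve, 1978, Proposition 7.33). Hence $\xi^*$ exists. We take $\xi^*$ and $\xi$ in Section 5 to have at most $q$ points. Since $A<\infty$, we have $\ker M^*\subset\ker D$.

By continuity, the infimum in (1) may be restricted to a countable dense family of pairs $(s,\xi)$ that does not depend on $\theta$. Thus $B_j$ and $B_j^*$ are Borel. The pair $(1,\xi_0)$ shows that they are bounded.

The function $A$ is Lipschitz. Indeed, let $t=|\vartheta-\vartheta'|\le1/2$ and use the design $(1-t)\xi^*(\vartheta)+t\xi_0$ at $\vartheta'$. Splitting $K(\vartheta')$ as $K(\vartheta)+(K(\vartheta')-K(\vartheta))$, facts (F2) and (F3) give
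$$A(\vartheta')\le e^{Ct}A(\vartheta)/(1-t)+Ct .$$

To take $m$ observations on a design with at most $2q$ positive weights $w_i$, take $\lceil(m-2q)w_i\rceil$ at each support point and the rest at any support point. If the design has information $M$, the resulting information is $mM+O(1)$, dominates $(m-2q)M$, and has kernel $\ker M$.

**(F5) Monotonicity.** We have $u^\top M^{[V]}u=\max_{v\in V}(2u^\top v-v^\top Mv)$. So $M^{[V]}$ increases with $V$, decreases with $M$, and is at most $M^{-1}$.

If $0\preceq S\preceq S'$, then
$$\operatorname{Tr}Q_iSQ_iS\le\operatorname{Tr}Q_iSQ_iS'\le\operatorname{Tr}Q_iS'Q_iS',$$
so $\Psi_0$ is increasing. Where the condition in Assumption 4.1 holds, $\Psi_1$ is increasing on matrices with range in $\ker D$. To see this, write $S$ and $S'-S$ as sums of matrices $uu^\top$ with $u\in\ker D$. Then $(\operatorname{Tr}Q_iS)_i$ is the corresponding sum of vectors $Q[u]$, and all inner products between such vectors are nonnegative.

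If $S$ has rank at most $k$, Cauchy–Schwarz for the eigenvalues of $S^{1/2}Q_iS^{1/2}$ gives
$$\Psi_1(S)\le(1+k/2)\Psi_0(S),\tag{2}$$
with equality when $k=1$.

**(F6) A matrix limit.** Suppose $W_n\to W\succ0$ and orthogonal projectors $P_n$ converge to $P_V$. Suppose also that $T_nP_n=0$ and $T_n\succeq t_n(I-P_n)$, with $t_n\to\infty$. Then $S_n=(W_n+T_n)^{-1}\to W^{[V]}$.

Indeed, $S_n$ is bounded, $t_nS_n(I-P_n)S_n\preceq S_n$, and $P_nW_nS_n=P_n$. Every limit point $S$ therefore satisfies $S=P_VSP_V$ and $P_VWS=P_V$. These equations determine $S=W^{[V]}$.

### A.2 Expansion of the Posterior Regret

Call a sequence of experiments *regular* if the $n$th takes at most $2n$ observations in $\mathcal Z\cup\{0\}$ and always has
$$G:=\sum_tz_tz_t^\top\succeq c_0n^{2/3}I$$
for a fixed $c_0>0$. Constants in this subsection may depend on $c_0$.

Let $\mathcal F$ contain the data and randomization. Let $J$ be the observed information at $\hat\theta$, and put $\delta=\theta-\hat\theta$. Evaluate $\Lambda,K,Q,\Phi,\Psi_j$ at $\hat\theta$. For an $\mathcal F$-measurable decision $\hat x$, define
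$$\rho=\mathbb E[r(\hat x,\theta)\mid\mathcal F],\qquad a=\Lambda(\hat x-x^*(\hat\theta)),\qquad \mu=(\operatorname{Tr}Q_iJ^{-1})_i,$$
$$\varphi=\Phi(J),\qquad T=\varphi+\Psi_0(J^{-1})+|a-\mu|^2 .$$
Regularity makes $J^{-1}$, $\varphi$ and $\mu$ all $O(h^2)$.

**Lemma A.1.** *For a regular sequence, the following hold.*

*(a) $\mathbb E|\delta|^2=\mathbb E\operatorname{Tr}J^{-1}+o(h^2)$ and $\mathbb E\big|\mathbb E[\delta\mid\mathcal F]\big|^2=o(h^2)$.*

*(b) $\mathbb EA(\hat\theta)=\bar A+o(h)$.*

*(c) For each $\epsilon\in(0,1)$ there are $e_n\ge0$ with $\mathbb Ee_n=\tilde O(n^{-3/2})$ such that every decision satisfies*
$$\rho\ge\min\{\ell/(4n),\;T-\epsilon|a-\mu|^2\}-e_n .$$

*(d) If $|a|=O(h^2)$ and $\mathbb P(\varphi>\ell/n)=O(n^{-2})$, then $\mathbb E\rho\le\mathbb ET+\tilde O(n^{-3/2})$.*

*Proof.* **Localization.** Given $\theta$, the errors $y_t-b'(z_t^\top\theta)$ are conditionally centered and 1-sub-Gaussian, and the $z_t$ are predictable. Under these conditions, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\alpha$, the score $Z=\sum_tz_t(y_t-b'(z_t^\top\theta))$ satisfies
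$$\|Z\|^2_{(I+G)^{-1}}\le\log\det(I+G)+2\log(1/\alpha).$$
The likelihood at $\hat\theta$ is at least that at $\theta$, so (F2) gives $\|\delta\|_G\le C\|Z\|_{G^{-1}}$. Also $J\preceq G$ and $I+G\preceq2G$. Hence the event $\mathcal E=\{\|\delta\|_J\le\ell\}$ has probability at least $1-n^{-10}$. On it, $|\delta|=\tilde O(h)$.

A nonnegative function with bounded Hessian satisfies $|\nabla\pi|^2\le C\pi$ (Glaeser's inequality). Thus $\sqrt\pi$ is Lipschitz, and $|\sqrt{\pi(\theta)}-\sqrt{\pi(\hat\theta)}|=o(n^{-1/4})$ on $\mathcal E$. Define the $\mathcal F$-measurable event
$$\Omega=\{\mathbb P(\mathcal E^c\mid\mathcal F)\le n^{-5},\ \pi(\hat\theta)\ge n^{-1/2}\},$$
and on it put $g=1+\pi(\hat\theta)^{-1/2}\le2n^{1/4}$. Since $\Theta$ has finite volume,
$$
\begin{aligned}
\mathbb P(\Omega^c)&\le2n^{-5}+\mathbb P(\pi(\theta)\le4n^{-1/2})=O(n^{-1/2}),\\
\mathbb E[g^2;\Omega]&\le2\,\mathbb E[g^2;\Omega\cap\mathcal E]\le C\,\mathbb E[1+1/\pi(\theta)]=O(1).
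\end{aligned}\tag{3}
$$

**The posterior.** The sampling rule does not depend on $\theta$, so the posterior is proportional to the prior times the likelihood. On $\Omega$, the point $\hat\theta$ is interior to $\Theta$, so the score vanishes there.

By (F2), for $\|\delta\|_J\le\ell$ the log-likelihood ratio to $\hat\theta$ is $-\frac12\|\delta\|_J^2$, plus a cubic form of size $\tilde O(h)$, plus $\tilde O(h^2)$. Likewise, $\pi(\hat\theta+\delta)/\pi(\hat\theta)$ is $1$, plus a linear form of size $\tilde O(gh)$, plus $\tilde O(g^2h^2)$.

Let $\nu$ be $N(0,J^{-1})$ conditioned on $\|\delta\|_J\le\ell$. On $\Omega$, the law of $\delta$ given $\mathcal F$ and $\mathcal E$ therefore has $\nu$-density
$$1+\omega(\delta)+\tilde O(g^2h^2),\qquad \omega\text{ odd},\quad \omega=\tilde O(gh).\tag{4}$$
Normalization preserves this form because $\nu$ is symmetric. Note that $gh=O(n^{-1/12})$. The Gaussian mass removed in forming $\nu$ is smaller than every power of $1/n$.

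**Part (a).** The density (4) is uniformly $1+o(1)$. So on $\Omega$ we have $\mathbb E[\delta\mid\mathcal F]=o(h)$ and $\mathbb E[|\delta|^2\mid\mathcal F]=\operatorname{Tr}J^{-1}+o(h^2)$, uniformly. By (3), $\mathbb E[|\delta|^2+\operatorname{Tr}J^{-1};\Omega^c]=\tilde O(h^2n^{-1/2})$. Jensen's inequality completes the proof.

**Part (b).** By Rademacher's theorem, $A$ is differentiable at $\theta$ almost surely. Therefore $A(\hat\theta)-A(\theta)+\nabla A(\theta)^\top\delta$ is $|\delta|$ times a bounded variable that tends to zero in probability. By (a) and Cauchy–Schwarz, its mean is $o(h)$. For any bounded continuous vector field $F$,
$$|\mathbb E\nabla A(\theta)^\top\delta|\le\|\nabla A(\theta)-F(\hat\theta)\|_{L^2}\|\delta\|_{L^2}+\big|\mathbb EF(\hat\theta)^\top\mathbb E[\delta\mid\mathcal F]\big|.$$
The right side is at most $Ch\|\nabla A-F\|_{L^2(\pi)}+o(h)$. Such fields are dense in $L^2(\pi)$, which proves (b).

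**The regret.** Put $\sigma^2=n^{-1}+\varphi+|a|^2$ and $Y=Q[\delta]-a$. Then $\sigma$ is bounded, $h^2\le\sigma$ and $h^3\le\sigma^2$. On $\mathcal E$ we have $|K\delta|\le\ell\sqrt\varphi$, and
$$\Lambda(x^*(\theta)-\hat x)=K\delta+Y+\tilde O(h^3)=\tilde O(\sigma).\tag{5}$$
Expanding $H(\theta)$ about $\hat\theta$ in (F1) gives
$$r(\hat x,\theta)=(K\delta+Y)^\top(I+\Gamma(\delta))(K\delta+Y)+\tilde O(\sigma^3),$$
where $\Gamma$ is symmetric, linear in $\delta$, and $\tilde O(h)$.

Multiply by (4) and integrate against $\nu$. The terms $K\delta$, $\Gamma$ and $\omega$ are odd, and $Y$ is even. Up to $\tilde O(\sigma^3+g^2h^2\sigma^2)$, the even part of the product is
$$|K\delta|^2+|Y|^2+2(K\delta)^\top(\Gamma+\omega I)Y .$$
The first two terms have Gaussian mean $T$. The last is $\tilde O(gh\sigma(h^2+|a-\mu|))$. Removing the two truncations costs $O(n^{-5})$. Thus, on $\Omega$,
$$\rho=T+\tilde O\big(g\sigma^3+g^2h^2\sigma^2+gh\sigma|a-\mu|\big).\tag{6}$$

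**Part (c).** On $\Omega^c$ take $e_n=\ell/(4n)$. On $\Omega$ there are three cases.

- If $\sigma^2\le\ell/n$, Young's inequality bounds the error in (6) by $\epsilon|a-\mu|^2+e_n$, where $e_n=\tilde O(gn^{-3/2}+g^2n^{-5/3})$.
- If $\ell/n<\sigma^2\le n^{-3/5}$, the error in (6) is uniformly $o(\sigma^2)$. Also $T\ge\varphi+|a|^2/2-|\mu|^2\ge\sigma^2/3$. Hence $\rho\ge\ell/(4n)$.
- If $\sigma^2>n^{-3/5}$, then $|a|\ge n^{-3/10}/2$, while $|x^*(\theta)-x^*(\hat\theta)|=\tilde O(h)$ on $\mathcal E$. By (F1), again $\rho\ge\ell/(4n)$.

By (3), $\mathbb Ee_n=\tilde O(n^{-3/2})$.

**Part (d).** Regret is bounded, so $\{\varphi>\ell/n\}$ contributes $O(n^{-2})$. Off this event, $\sigma=\tilde O(n^{-1/2})$. On $\Omega$, apply (6) and (3). On $\Omega^c\cap\mathcal E$, (5) gives $r=\tilde O(1/n)$, which contributes $\tilde O(n^{-3/2})$. The event $\mathcal E^c$ contributes $O(n^{-10})$. ∎

### A.3 Proof of Theorem 5.1

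The comparisons involving $B_j^*$ follow from $\ker M^*\subset\ker D$ and (F5). For the main bound, note that the experiment is regular at the end of each stage. Let $\hat\theta_1,\hat\theta_2,\hat\theta$ be the estimates at those times. Let $J_1,J_2,J_3$ be the information from the individual stages, evaluated at $\hat\theta$.

**Step 1: perturbed estimates.** We claim that $F(\vartheta_i)\to F(\theta)$ in probability for every Borel $F$ and $i=1,2$. It suffices to treat bounded real $F$, extended outside $\Theta$ by projection.

On $\{|\hat\theta_i-\theta|\le Rh\}$, average $|F(\vartheta_i)-F(\theta)|$ over the perturbation. The result is at most $(1+R/\epsilon)^p$ times the average of $|F-F(\theta)|$ over the ball of radius $(R+\epsilon)h$ about $\theta$. By Lebesgue's differentiation theorem, this tends to zero almost surely. By Lemma A.1(a), the excluded event has probability $O(R^{-2})$. Letting $R\to\infty$ proves the claim.

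**Step 2: limiting information.** Evaluate $s$, $M=M_\theta(\xi(\theta))$ and $M^*$ at the true $\theta$. Put
$$W=\epsilon M_\theta(\xi_0)+sM,\qquad W_L=W+(L-s)M^*,\qquad S_\epsilon=W^{[\ker M^*]}=W_L^{[\ker M^*]}.$$
Step 1 and (F2) give $n^{-2/3}(J_1+J_2)\to W_L$ in probability. The same holds when the information is evaluated at $\hat\theta_2$.

The matrix $n^{-2/3}J_3$ has kernel $\ker M^*(\vartheta_2)$ and dominates a constant times $n^{1/3}M^*(\vartheta_2)$. Apply Step 1 to the kernel projector of $M^*$ and to its least positive eigenvalue, taken to be $1$ if $M^*=0$. Then (F6), applied along almost surely convergent subsequences, gives
$$n^{2/3}J^{-1}\to S_\epsilon\quad\text{in probability.}\tag{7}$$
These rescaled inverses are bounded by $C/\epsilon$.

**Step 3: movement of the estimate.** Let $m_2$ and $m_3$ be the posterior means after stages 2 and 3. Orthogonality gives
$$\mathbb E|m_3-m_2|^2=\mathbb E|\theta-m_2|^2-\mathbb E|\theta-m_3|^2 .$$
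By Lemma A.1(a) and Step 2,
$$h^{-2}\,\mathbb E|\hat\theta-\hat\theta_2|^2\to\mathbb E\operatorname{Tr}(W_L^{-1}-S_\epsilon).$$
The limit tends to zero as $L\to\infty$, by (F6) and bounded convergence. Choose $L$ to make it less than $\epsilon^2$. Then $\Delta=|\hat\theta-\vartheta_2|$ satisfies $\mathbb E\Delta^2\le4\epsilon^2h^2$ for large $n$.

**Step 4: the leading term.** Put $m=n_2+n_3$ and split
$$K(\hat\theta)=\frac{n_3}{m}\big(K(\hat\theta)-K(\vartheta_2)\big)+\frac{n_2}{m}K(\hat\theta)+\frac{n_3}{m}K(\vartheta_2).$$
Pair these terms with $J_1,J_2,J_3$ in (F3). By (F2) and (F4), $\Phi_{\vartheta_2}(J_3/n_3)\le A(\hat\theta)+C\Delta+C/n$. Therefore
$$\varphi\le\frac{A(\hat\theta)}{m}+\frac{n_2}{m^2}\Big(\Phi_{\hat\theta}(J_2/n_2)-A(\hat\theta)\Big)+C\Big(\frac{\Delta^2}{\epsilon n^{2/3}}+\frac\Delta n+\frac1{n^2}\Big),\tag{8}$$
where $C$ does not depend on the inputs.

Because $(s,\xi)$ takes finitely many values, $\Phi_{\hat\theta}(J_2/n_2)$ is bounded. By Step 1, it converges in probability to
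$$\Phi_\theta\big((s/L)M+(1-s/L)M^*\big)\le A+(s/L)(\Phi_\theta(M)-A).$$
Take expectations in (8). Step 3 and Lemma A.1(b) give
$$\limsup_n\,n^{4/3}(\mathbb E\varphi-\bar A/n)\le\mathbb E[s(\Phi_\theta(M)-A)]+C\epsilon .$$

**Step 5: conclusion.** By the localization in Lemma A.1, $\Delta=\tilde O(h)$ with probability at least $1-2n^{-10}$. On that event (8) gives $\varphi=O(1/n)$. The decision $\hat x_0$ has $a=\mu$, and $\hat x_1$ has $a=0$. So Lemma A.1(d) applies, with $T=\varphi+\Psi_j(J^{-1})$. Using (7),
$$\limsup_n\,n^{4/3}\big(\mathbb Er(\hat x_j,\theta)-\bar A/n\big)\le\mathbb E\big[s(\Phi_\theta(M)-A)+\Psi_{j,\theta}(S_\epsilon)\big]+C\epsilon .$$
As $\epsilon\to0$, the matrix $S_\epsilon$ converges boundedly to $s^{-1}M^{[\ker M^*]}$.

Let $(s(\theta),\xi(\theta))$ be the best of the first $N$ pairs in the countable family of (F4), for the objective defining $B_j^*(\theta)$. The mean objective decreases to $\bar B_j^*$ as $N\to\infty$. Choosing $N$, then $\epsilon$, then $L$ proves the theorem. ∎

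### A.4 Proofs of Theorems 3.4 and 4.2

The upper bounds follow from Theorem 5.1. For the lower bounds, one difficulty is that $B_j$ may be discontinuous. An experiment might try to steer its estimate to a point where $B_j$ is unusually small. The next lemma shows that this gains nothing.

Let $\chi(\theta)$ be the minimum of $|Q[u]|^2$ over unit vectors in $\ker D$, with $\chi=0$ if there are none.

**Lemma A.2.** *Let $j=0$, or let $j=1$ under Assumption 4.1. For $\pi$-almost every $\theta$, the following holds along any subsequence. Suppose that $|\theta_n-\theta|=O(h)$, $N_n/n\to1$, and $J_n=N_nM_{\theta_n}(\xi_n)\succeq c_0n^{2/3}I$ for some $c_0>0$. Put*
$$S_n=n^{2/3}J_n^{-1},\qquad \Delta_n=n^{4/3}\Big(\Phi_{\theta_n}(J_n)-\frac{A(\theta_n)}{N_n}\Big),\qquad F_{j,n}=\Delta_n+\Psi_{j,\theta_n}(S_n).$$
*Then*
$$\liminf F_{j,n}\ge B_j(\theta),\qquad \liminf F_{0,n}\ge2\chi(\theta)\liminf\|S_n\|_{\rm op}^2 .$$

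*Proof.* Let $\theta\in\operatorname{int}\Theta$ be a Lebesgue point of $B_j$ at which the monotonicity in (F5) holds. Both terms of $F_{j,n}$ are nonnegative, and we may assume its lower limit is finite. Pass to a subsequence attaining that limit, along which $\Delta_n\to\Delta_\infty$ and $S_n\to S$.

Then $\Phi_{\theta_n}(J_n)=O(1/n)$, so $\operatorname{Tr}KSK^\top=0$. Hence $S$ has range in $\ker D(\theta)$. If $S\ne0$ and $u$ is a leading unit eigenvector, then $S\succeq\|S\|_{\rm op}uu^\top$. Monotonicity of $\Psi_0$ gives the second inequality.

For each fixed $\eta>0$, the average of $|B_j-B_j(\theta)|$ over the ball of radius $\eta h$ about $\theta_n$ tends to zero. A diagonal choice gives $\eta_n\downarrow0$ and points $\vartheta_n$ with
$$|\vartheta_n-\theta_n|\le\eta_nh,\qquad B_j(\vartheta_n)\to B_j(\theta).$$
Put $N_n'=N_n+\eta_nn^{2/3}$ and $J_n'=N_nM_{\vartheta_n}(\xi_n)+\eta_nn^{2/3}M_{\vartheta_n}(\xi_0)$. In (F3), pair $K(\theta_n)$ with the first summand and $K(\vartheta_n)-K(\theta_n)$ with the second. This gives
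$$\Phi_{\vartheta_n}(J_n')\le e^{C\eta_nh}\Phi_{\theta_n}(J_n)+\frac{C\eta_n^2h^2}{\eta_nn^{2/3}}=\Phi_{\theta_n}(J_n)+o(n^{-4/3}).$$
Since $A$ is Lipschitz, $A(\vartheta_n)/N_n'=A(\theta_n)/N_n+o(n^{-4/3})$.

Now use (1) at $\vartheta_n$, with $M=J_n'/N_n'$ and $s=N_n'n^{-2/3}$. We obtain
$$B_j(\vartheta_n)\le\Delta_\infty+o(1)+\Psi_{j,\vartheta_n}(S_n'),\qquad S_n'=n^{2/3}(J_n')^{[\ker D(\vartheta_n)]}.$$
By (F2) and (F5), $S_n'\preceq(1+o(1))S_n$. Any limit point $S'$ satisfies $0\preceq S'\preceq S$, so it also has range in $\ker D(\theta)$. Monotonicity gives $B_j(\theta)\le\Delta_\infty+\Psi_{j,\theta}(S)$, as required. ∎

**Making an experiment regular.** Take any sequence of experiments and decisions, and fix $\epsilon\in(0,1)$. After the decision is made, append $n_0=\lceil\epsilon n^{2/3}\rceil$ observations as follows.

- *Case I.* If $\sum_{t\le n}z_tz_t^\top\succeq\epsilon n^{2/3}I$, take them at $z=0$, where they carry no information. Put $N=n$.
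- *Case II.* Otherwise, take them on $\xi_0$. Put $N=n+n_0$.

The expected regret is unchanged, and the enlarged experiment is regular. We use the notation of Section A.2 for it. In both cases $J/N$ is the information matrix at $\hat\theta$ of a design on $\mathcal Z$. Hence
$$X_n:=n^{4/3}\big(T-\epsilon|a-\mu|^2-A(\hat\theta)/N\big)\ge0 .$$
Let $C_1=\sup B_1$. For large $n$, $\ell/(4n)$ exceeds $A(\hat\theta)/N+C_1n^{-4/3}$. Lemma A.1(b,c) and $N\le n+n_0$ therefore give
$$n^{4/3}\big(\mathbb Er(\hat x,\theta)-\bar A/n\big)\ge\mathbb E\min(X_n,C_1)-\epsilon\bar A-o(1).\tag{9}$$

**Arbitrary decisions.** Compute $F_{j,n}$ from $(\hat\theta,J,N)$. Then $X_n\ge F_{0,n}$. Lemma A.2 holds for every admissible deterministic sequence. For fixed $\theta$ and $R$, it therefore holds uniformly over outcomes with $|\delta|\le Rh$.

By bounded convergence, $\mathbb E[(B_0(\theta)-X_n)_+;\,|\delta|\le Rh]\to0$. Also $\mathbb P(|\delta|>Rh)=O(R^{-2})$ by Lemma A.1(a). Thus $\liminf\mathbb E\min(X_n,C_1)\ge\bar B_0$. Letting $\epsilon\to0$ in (9) proves Theorem 3.4 and the general lower bound in Theorem 4.2.

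**ETO under Assumption 4.1.** In Case I the estimate is unchanged by the appended observations. So $a=0$ and $X_n\ge(1-\epsilon)F_{1,n}$. In Case II the least eigenvalue of $J$ is at most $C\epsilon n^{2/3}$, with $C$ independent of $\epsilon$. So $\|S_n\|_{\rm op}\ge1/(C\epsilon)$, and still $X_n\ge F_{0,n}$.

Repeat the preceding argument, using the first inequality of Lemma A.2 in Case I and the second in Case II. This gives
$$\liminf_n\mathbb E\min(X_n,C_1)\ge\mathbb E\min\Big\{(1-\epsilon)B_1(\theta),\ \frac{2\chi(\theta)}{C^2\epsilon^2}\Big\}.$$
By Assumption 4.1, almost every $\theta$ has $B_1(\theta)=0$ or $\chi(\theta)>0$. The right side therefore tends to $\bar B_1$ as $\epsilon\to0$. With (9), this proves Theorem 4.2. ∎

### A.5 Proofs of Corollaries 4.3 and 4.4

Where $k\le1$, the condition in Assumption 4.1 is immediate. There $\Psi_1=\frac32\Psi_0$ on matrices with range in $\ker D$, so (1) gives $B_1=(3/2)^{1/3}B_0$. If $p=2$, the only other possibility is $\nabla x^*=0$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. So almost every such point has $Q=0$ and $B_0=B_1=0$.

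If $d=1$, Assumption 4.1 makes $Q_1$ semidefinite on $\ker D$. Then $(\operatorname{Tr}Q_1S)^2\ge\operatorname{Tr}Q_1SQ_1S$ for $S$ with range there, so $\Psi_1\ge\frac32\Psi_0$. This proves Corollary 4.3.

For Corollary 4.4, note that $R_m$ is nonincreasing and is positive for large $m$. Hence $R_m^{\rm ETO}>0$ for every $m$, and $n'\to\infty$. Insert the two expansions into $R^{\rm ETO}_{n'}\le R_n<R^{\rm ETO}_{n'-1}$. They give first $n'/n\to1$, and then
$$\bar A\Big(\frac1n-\frac1{n'}\Big)=(\bar B_1-\bar B_0+o(1))\,n^{-4/3}.$$
Multiplying by $nn'/\bar A$ gives the claim. ∎

### A.6 Proof of Proposition 6.1

The information matrices are exactly the positive semidefinite matrices of trace one. Let $e=K^\top/|K|$, and let $N$ be the compression of $M$ to $e^\perp=\ker D$. Taking $U$ proportional to $e$ in (F3) gives
$$\Phi(M)\ge\frac{|K|^2}{e^\top Me}=\frac{|K|^2}{1-\operatorname{Tr}N},$$
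with equality for block-diagonal $M$. Thus $A=|K|^2$, $M^*=ee^\top$ and $B_j^*=B_j$. Scaling $N$ toward zero in (1) gives
$$B_j^3=\tfrac{27}4A^2\inf_{N\succ0}(\operatorname{Tr}N)^2\,\Psi_j(N^{-1}).$$

The compression $\tilde Q$ of $Q_1$ has eigenvalues $q_i=\frac12\sqrt A\,\kappa_i$, for a suitable orientation. Hölder's inequality for Schatten quasi-norms gives
$$\Big(\sum_i|q_i|^{2/3}\Big)^{3/2}\le\|N^{1/2}\|_F\,\|N^{-1/2}\tilde QN^{-1/2}\|_F\,\|N^{1/2}\|_F=\operatorname{Tr}N\,\sqrt{\Psi_0(N^{-1})/2}.$$
Equality holds for $N=|\tilde Q|^{2/3}$, or in the limit if this matrix is singular. This proves the formula for $B_0$.

For spheres, $\tilde Q$ is a nonzero multiple of $I$. Then $N=I$ also minimizes $\operatorname{Tr}N\operatorname{Tr}N^{-1}$, so it is optimal for $j=1$, and it gives equality in (2) with $k=p-1$. For minimal surfaces with $p=3$, we have $q_1=-q_2$. Then $N=I$ is optimal for $j=0$ and has $\operatorname{Tr}\tilde QN^{-1}=0$. So $B_1^*=B_0$, and Theorems 3.4 and 5.1 give the claim. ∎

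### A.7 Proof of Proposition 6.2

Record $y=1$ when the customer does not buy. This is logistic regression with $z=(1,x)$. We have
$$f_x=c(x,\theta)\big(\theta_1x(1-c(x,\theta))-1\big),$$
and the second factor is strictly increasing for $x\ge0$. So the minimizer is unique, $x^*=1/(\theta_1(1-c))$, and $H=\theta_1c>0$. This verifies Assumption 3.2.

The odds $w=c/(1-c)$ satisfy $w+\log w=-1-\theta_0$, and $x^*=(1+w)/\theta_1$. Differentiating gives
$$\nabla x^*=-\frac c{\theta_1}(1,u),\qquad \nabla^2x^*=\begin{pmatrix}c(1-c)^2/\theta_1&c/\theta_1^2\\ c/\theta_1^2&2x^*/\theta_1^2\end{pmatrix}.$$
The kernel of $D$ is spanned by $e=\theta_1(-u,1)^\top$. Since $u=1/(\theta_1c(1-c))$, we get $\nabla^2x^*[e,e]=1/(c\theta_1)$ and $Q[e]^2=1/(8c\theta_1)$.

Index a trial price $x$ by $t=\theta_1(x-u)$, and put $m_i=\int t^ib''(\zeta+t)\,d\xi$. Then $e^\top Me=m_2$. For a nonsingular design,
$$\Phi(M)=\frac{c^3/(2\theta_1)}{m_0-m_1^2/m_2},\qquad \Psi_0(M^{[\ker D]})=\frac1{4c\theta_1m_2^2}.\tag{10}$$

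The function $v/b''(\eta)=(1+\cosh\eta)/(1+\cosh\zeta)$ is convex in $\eta^2$. We bound it by its tangent in that variable, a device used for the logistic function by Jaakkola and Jordan (2000):
$$\frac v{b''(\zeta+t)}\ge1+\frac\tau\zeta\big((\zeta+t)^2-\zeta^2\big)=(1+\tau t)^2+\lambda t^2 .\tag{11}$$
Equality holds at $t=0$ and $t=-2\zeta$, which are the prices $u$ and $u'$. The hypothesis on $\zeta$ gives $\lambda>0$. Multiply (11) by $b''(\zeta+t)$ and integrate to obtain
$$v-\lambda m_2\ge m_0+2\tau m_1+\tau^2m_2\ge m_0-m_1^2/m_2 .\tag{12}$$

So every nonsingular design has $\Phi\ge c^3/(2\theta_1v)$. The only singular design with finite $\Phi$ is the point mass at $u$, which attains this value. This identifies $A$. It also follows from (10) and (12) that
$$\Phi(M)-A\ge A\lambda m_2/v .$$

This inequality is asymptotically sharp. Put mass $\varepsilon$ at $t=-2\zeta$ and mass $1-\varepsilon$ at a point $t_\varepsilon$ chosen so that $m_1+\tau m_2=0$. The implicit function theorem provides such a point with $t_\varepsilon=O(\varepsilon)$. The second inequality in (12) is then an equality, and the first has slack $O(\varepsilon^2)$. Since $m_2\asymp\varepsilon$, we get $(\Phi(M)-A)/m_2\to A\lambda/v$.

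Substituting in (1) gives
$$B_0^3=\frac{27}4\cdot\frac{A^2\lambda^2}{v^2}\cdot\frac1{4c\theta_1}=\frac{27}8\cdot\frac{A^3\lambda^2}{c^4v}.$$
The value of $B_1$ follows from the equality case of (2). ∎

### A.8 Proof of Proposition 6.3

By Theorems 3.4 and 5.1, it suffices to show that $B_1^*=0$ almost everywhere.

If $\mathcal Z$ is finite, $\ker M^*(\theta)$ takes finitely many values $V$. On the set where it equals $V$, we have $\partial_vx^*=0$ for each $v$ in a basis of $V$. Hence $\nabla\partial_vx^*=0$ almost everywhere on that set. So $Q$ vanishes on $V$ there, and $B_1^*=0$.

If $f$ is affine in $\theta$ and $u\in\ker D$, then $f_x(x^*(\theta),\theta+tu)=tDu=0$. For $\theta\in\operatorname{int}\Theta$ and small $t$, local uniqueness gives $x^*(\theta+tu)=x^*(\theta)$. So $Q[u]=0$, and again $B_1^*=0$. ∎
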